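\documentclass[a4paper,onecolumn]{quantumarticle}
\pdfoutput=1
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{defi}{Definition}
\newtheorem{lemma}[defi]{Lemma}
\newtheorem{prop}[defi]{Proposition}
\newtheorem{theo}[defi]{Theorem}

\def\rr{\mathbb{R}}
\def\cc{\mathbb{C}}
\def\PP{\mathbb{P}}
\def\EE{\mathbb{E}}
\def\tr{\operatorname{tr}}
\def\Lip{\operatorname{Lip}}
\def\Id{{\rm Id}}
\def\one{\mathbf{1}}
\def\cA{\mathcal{A}}
\def\cB{\mathcal{B}}
\def\cC{\mathcal{C}}
\def\cF{\mathcal{F}}
\def\cH{\mathcal{H}}
\def\cI{\mathcal{I}}
\def\cL{\mathcal{L}}
\def\cQ{\mathcal{Q}}
\def\cS{\mathcal{S}}
\def\bV{\mathbf{V}}
\def\bW{\mathbf{W}}
\def\bD{\mathbf{D}}
\def\bJ{\mathbf{J}}
\def\bZ{\mathbf{Z}}
\def\sP{\mathsf{P}}
\def\sN{\mathsf{N}}
\def\sH{\mathsf{H}}
\def\sS{\mathsf{S}}
\def\kk{\mathfrak{k}}
\def\eps{\varepsilon}

\begin{document}

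\title{What Time Averages Miss in the Output of Quantum Markov Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much of the local statistical information in the measurement record of a quantum Markov chain is carried by time averages. The system is finite dimensional, the measurement has finitely many outcomes and may be imperfect, and the Kraus operators are $C^2$ functions of an unknown parameter. Neither purification nor filter stability is assumed. We prove:
(i) that at an irreducible chain the local model converges to that of a continuously monitored finite dimensional memory,
(ii) that for a primitive stationary chain the Fisher information rate exists and equals the best signal-to-noise ratio of time averages with a fixed window,
(iii) that, under the same assumptions, additive statistics with any sublinear window which are tight at the reference parameter see at most a Gaussian and a Poisson part of the limit, a bound which is attained in two-point tests,
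(iv) two-sided exponential bounds for the Hellinger affinity of irreducible stationary records, valid at all times for small displacements of the parameter.
Time averages lose nothing at almost every parameter, but at exceptional ones they can lose everything. We give a completely depolarizing qubit chain whose record detects displacements of order $n^{-1/2}$, while the additive statistics in (iii) detect none of them.
\end{abstract}

\section{Introduction}

A quantum Markov chain is observed through the probes that have interacted with it. Measuring them one by one produces a record $X_1,\dots,X_n$, and the quantities most easily extracted from it are time averages of functions of one or several consecutive outcomes. Girotti, Garrahan and Gu\c{t}\u{a} \cite{GGG23} proved Bernstein and Hoeffding inequalities for time averages, with extensions to imperfect measurements and multi-time statistics, and used them to build confidence intervals for dynamical parameters. This raises a question which a concentration bound cannot settle: how much is lost when the record is reduced to time averages?

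Local asymptotic normality of time averages was established in \cite{Gu11,GK15,CBG15}. The local limit of the quantum state of the output is also known: it is Gaussian for primitive chains \cite{GK15} and a mixture of Gaussians for periodic ones \cite{GKG26}. These results do not describe the full record of a given measurement, whose Fisher information is listed as an open problem in \cite{Gu11}. The information rate was computed for processes of finite Markov order in \cite{RLMB23}, and the information in correlation functions and empirical distributions was studied in \cite{BGKY15,SRBL23}. Poisson limits were found in \cite{GGG24} for a measurement scheme based on a coherent absorber.

It helps to recall the classical picture. For independent samples and for fully observed Markov chains, the log-likelihood is itself a time average. For hidden Markov models whose filter forgets its initial condition it is approximately one, and local asymptotic normality follows \cite{BRR98}. However, mixing of the channel does not make the filter forget. Some degrees of freedom may be moved around reversibly by the outcomes without ever influencing them. For perfect measurements they live on the dark subspaces of Maassen and K\"ummerer \cite{MK06}, whose structure was found in \cite{BPS24}; the forgetful case is treated in \cite{BFPP19} and, for imperfect measurements, in \cite{ABBP25}. A change of order $n^{-1/2}$ in the parameter couples this memory weakly to the record, and creates correlations over times of order $n$.

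We show that the distinguishability of $\theta=0$ from $\theta=h/\sqrt n$ has three sources, measured by three nonnegative quadratic forms. The Fisher information rate $\cI(h)$ accounts for shifts of averages. The rate $\lambda(h)$ accounts for rare events which reveal that $\theta\ne0$. The form $D(h)$ accounts for the weak measurement of the memory, and it is this contribution that time averages miss. In finite dimension, for possibly imperfect measurements with finitely many outcomes and $C^2$ Kraus operators, we obtain the following results.
\begin{itemize}
\item The local limit of the full record at every irreducible chain, {\bf Theorem \ref{theo:limit}}. It is a continuously monitored system with diffusive detection, counting and unobserved noise.
\item For primitive stationary chains, the identity between $\cI$, the Fisher information rate and the best signal-to-noise ratio of time averages with a fixed window, {\bf Theorem \ref{theo:fixed}}.
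\item Under the same assumptions, a sharp limit on all additive statistics with windows $o(n)$ which are tight at $\theta=0$, {\bf Theorem \ref{theo:window}}. They can be asymptotically sufficient for testing $0$ against $h/\sqrt n$ if and only if $D(h)=0$.
\item For irreducible stationary chains, upper and lower bounds with matching exponents for the Hellinger affinity, valid for all $n$ and all small displacements in a given direction, {\bf Theorem \ref{theo:finite}}.
\end{itemize}

Section \ref{sec:np} introduces the model and the class of limits. In Sec.~\ref{sec:memory} we construct the memory of an arbitrary irreducible chain, and in Sec.~\ref{sec:limit} we prove the limit theorem. Time averages are studied in Sec.~\ref{sec:averages} and finite-time bounds in Sec.~\ref{sec:finite}. Sec.~\ref{sec:app} treats generic parameters and two examples, and Sec.~\ref{sec:concl} concludes.

\section{Notation and preliminaries}\label{sec:np}

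\subsection{Instruments and the output process}

Let $M_d$ denote the complex $d\times d$ matrices and let $I$ be a finite set of outcomes. For $\theta$ near $0\in\rr^p$ we consider an instrument
\[
T_{i,\theta}(\rho)=\sum_e V_{ie}(\theta)\rho V_{ie}(\theta)^*,\qquad i\in I,
\]
where the sum is finite, the $V_{ie}$ are $C^2$, and $\Phi_\theta^*=\sum_iT_{i,\theta}$ preserves the trace. The index $e$ is not observed. For a word $w=(i_1,\dots,i_n)$ we put $T_{w,\theta}=T_{i_n,\theta}\cdots T_{i_1,\theta}$. The record has law
\[
\PP^n_\theta(w)=\tr T_{w,\theta}(\rho_\theta),\qquad \PP_{n,h}:=\PP^n_{h/\sqrt n},
\]
where the initial state $\rho_\theta$ is continuous in $\theta$. We omit $\theta$ from the maps when it is zero, and we always assume the following.

\vspace{2mm}\noindent
{\bf Hypothesis (H):} $\Phi^*$ has a unique invariant state $\sigma$, and $\sigma>0$.
\vspace{2mm}

Under (H), which is irreducibility, the eigenvalue $1$ of $\Phi^*$ is simple and the Ces\`aro means of $\Phi^{*k}(\rho)$ converge to $\tr(\rho)\sigma$ \cite{Wo12}. For small $\theta$ there is therefore a unique invariant state $\sigma_\theta$, which is faithful and $C^2$ in $\theta$. The chain is \emph{stationary} if $\rho_\theta=\sigma_\theta$. It is \emph{primitive} if $\Phi^{*k}(\rho)$ itself converges, necessarily at an exponential rate.

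The constants $C<\infty$ and $\beta<1$ may change from line to line. They never depend on lengths of words or on auxiliary Hilbert spaces. Maps between matrix spaces carry the operator norm induced by the Hilbert--Schmidt norm. Writing $P(w)=\tr T_w(\sigma)$, faithfulness gives
\begin{equation}\label{eq:norm}
C^{-1}P(w)\le\|T_w\|\le CP(w).
\end{equation}

\subsection{Dilations}

A dilation of a completely positive map $T:M_d\to M_{d'}$ is an operator $\mathbf T:\cc^d\to\cc^{d'}\otimes\kk$ with $T(\rho)=\tr_\kk\mathbf T\rho\mathbf T^*$. Auxiliary spaces $\kk$ are finite dimensional, and identities on spectator factors are omitted. Uhlmann's theorem and the Powers--St{\o}rmer inequality \cite{Uh76,PS70} give the following fact. If $\xi\in\cc^d\otimes\kk$ and $\xi'\in\cc^d\otimes\kk'$ purify $\rho,\rho'\ge0$ and $\dim\kk'\ge\dim\kk$, then
\begin{equation}\label{eq:uhl}
\|u\xi-\xi'\|^2\le\|\rho-\rho'\|_1\quad\text{for some isometry }u:\kk\to\kk'.
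\end{equation}

The Kraus operators define dilations $\bV_w(\theta)$ of $T_{w,\theta}$. Stacking them over $|w|=n$ gives an isometry $\bV^{(n)}(\theta)$. We write $\bV(\theta)=\bV^{(1)}(\theta)$, and a dot denotes the derivative at $0$ in a direction $h$.

We use the gauge of \cite{GK15}. The operator $H=-{\rm i}\bV^*\dot\bV$ is selfadjoint. By (H), the equation $(\Id-\Phi)(Y)=\alpha\one-H$ with $\alpha=\tr\sigma H$ has a selfadjoint solution linear in $h$. Replacing $V_{ie}(\theta)$ by $e^{-{\rm i}\alpha(\theta)}e^{-{\rm i}Y(\theta)}V_{ie}(\theta)e^{{\rm i}Y(\theta)}$, and conjugating $\rho_\theta$ accordingly, does not change the law of the record. We may therefore assume
\begin{equation}\label{eq:gauge}
\bV^*\dot\bV=0 .
\end{equation}

\begin{lemma}\label{lem:overlap}
The following bounds hold for small $\theta,\theta'$ and all $n$.
\begin{enumerate}
\item $\|\bV^{(n)}(\theta)-\bV^{(n)}(\theta')\|^2\le Cn|\theta-\theta'|(|\theta|+|\theta'|)$.
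\item For a stationary chain and $n|\theta|^2\le1$, $\|\PP^n_\theta-\PP^n_0-\partial_\theta\PP^n\|_1\le Cn|\theta|^2$, where $\partial_\theta$ is the derivative at $0$ in the direction $\theta$.
\end{enumerate}
\end{lemma}
\begin{proof}
1. The operator $\bV^{(n)}(\theta)^*\bV^{(n)}(\theta')$ is obtained by applying $n$ times to $\one$ the contraction $x\mapsto\bV(\theta)^*x\bV(\theta')$. By \eqref{eq:gauge}, one application moves $\one$ by at most $C|\theta-\theta'|(|\theta|+|\theta'|)$.

2. With derivatives taken in the direction $\theta$, telescoping gives
\[
\bV^{(n)}(\theta)-\bV^{(n)}-\dot\bV^{(n)}=\sum_{k<n}\bV^{(n-k-1)}\dot\bV\,\big(\bV^{(k)}(\theta)-\bV^{(k)}\big)+O(n|\theta|^2).
\]
The summands have orthogonal ranges by \eqref{eq:gauge}, and norms $O(\sqrt n|\theta|^2)$ by point 1. The right side is thus $O(n|\theta|^2)$, and likewise $\|\dot\bV^{(n)}\|\le C\sqrt n|\theta|$. Insert these bounds and the expansion of $\sigma_\theta^{1/2}$ in $\PP_\theta^n(w)=\|\bV_w(\theta)\sigma_\theta^{1/2}\|_{HS}^2$ and use the Cauchy--Schwarz inequality.
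\end{proof}

\subsection{Statistical experiments}

Two families of laws with the same parameter set are close in Le Cam distance if each can be mapped close to the other by a Markov kernel, in total variation and uniformly in the parameter. They are equivalent if the distance is zero. We use two standard facts \cite{LC86,vdV98}.
\begin{enumerate}
\item[(E1)] For a finite parameter set $\{h_1,\dots,h_m\}$, convergence in Le Cam distance is equivalent to convergence of $\int F(dP_{h_1},\dots,dP_{h_m})$ for all continuous $F:\rr_+^m\to\rr$ which are homogeneous. Here and below, homogeneous means positively homogeneous of degree one.
\item[(E2)] If experiments converge to a dominated limit, and a sequence of statistics converges in law under each parameter, then the limit laws are those of a randomized statistic in the limit experiment \cite[Theorem 9.3]{vdV98}.
\end{enumerate}

\subsection{Continuously monitored memories}

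Let $\cA=\bigoplus_kM_{r_k}\subseteq M_r$ be a block diagonal algebra, $E_\cA$ the pinching onto it, and $\tau=\tr/r$. Let $\cQ$ be the closed convex cone of families of maps $\cB_h:\cA\to\cA$ of the form $\cB_h(\varrho)=\sum_eB_e(h)\varrho B_e(h)^*$, with $B_e:\rr^p\to M_r$ linear. Put $|\cB|=\sum_h\tr\cB_h(\one)$, the sum running over the standard basis of $\rr^p$. The set $\cQ_1=\{|\cB|=1\}$ is compact.

\begin{defi}\label{def:mem}
A \emph{monitored memory} consists of such an algebra $\cA$, a compact group $G$ of automorphisms of $\cA$ fixing only the scalars, finitely many linear maps $A_a:\rr^p\to\cA$, an element $\cH\in\cQ$, and a finite measure $\nu$ on $\cQ_1$. We require that, for every $g\in G$, the real covariance $\sum_aA_a\otimes_\rr A_a$ is invariant under $A_a\mapsto gA_a$, that $g\cH_h=\cH_hg$, and that $\nu$ is invariant under $\cB\mapsto\cB g$.
\end{defi}

By invariance there are quadratic forms $\lambda$ and $q$ such that
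\begin{equation}\label{eq:q}
\int\cB_h^*(\one)\,\nu(d\cB)=\lambda(h)\one,\qquad\sum_aA_a(h)^*A_a(h)+\cH_h^*(\one)=(q(h)-\lambda(h))\one .
\end{equation}
Let $W^a$ be Brownian motions, $M$ a Poisson measure with intensity $dt\,\nu(d\cB)$, and $\varrho_0$ a random state in $\cA$, all independent. Write $A_a=A_a(h)$, let $|\nu|$ be the mass of $\nu$, and let $\varrho_t=\Lambda^h_t\varrho_0$ solve
\begin{equation}\label{eq:sde}
\begin{split}
d\varrho_t={}&\Big(\sum_aA_a\varrho_tA_a^*+\cH_h\varrho_t+(|\nu|-q(h))\varrho_t\Big)dt+\sum_a(A_a\varrho_t+\varrho_tA_a^*)\,dW^a_t\\
&+\int(\cB_h\varrho_{t-}-\varrho_{t-})\,M(dt,d\cB).
\end{split}
\end{equation}
This is the linear filtering equation of continuous measurement theory \cite{BB91}, with diffusive detectors $A_a$, counters $\cB$ and unobserved noise $\cH$. The maps $\Lambda_t^h$ are positive, and $\tr\varrho_t$ is a martingale by \eqref{eq:q}. We let $Q_h$ be the law of $(\varrho_0,W,M)$ on the time interval $[0,1]$, reweighted by the density $\tr\Lambda^h_1\varrho_0$.

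With $H_a=A_a(h)+A_a(h)^*$ we define
\[
\cI(h)=\sum_a\tau(H_a)^2,\qquad D(h)=\sum_a\big(\tau(H_a^2)-\tau(H_a)^2\big).
\]
We denote by $(\sN_h)$ the Gaussian shift experiment with information $\cI$, and by $\Pi_h$ the law of the Poisson process on $[0,1]\times\cQ_1$ with intensity $\tau(\cB_h\one)\,dt\,\nu(d\cB)$.

The cross covariance between the scalar and the traceless parts of the $A_a$ is traceless and $G$-invariant, so it vanishes. After rotating $W$, each $A_a$ is therefore either scalar or traceless. A scalar $A_a$ multiplies the solution of \eqref{eq:sde} by $\exp(\tau(H_a)W^a_t-\tau(H_a)^2t/2)$. Up to equivalence we thus have
\begin{equation}\label{eq:factor}
Q_h=\sN_h\otimes R_h,
\end{equation}
where $R_h$ is the model in which only the traceless $A_a$ are kept. We write the flow of this model before the first jump as $e^{t(|\nu|-\lambda(h))}\Gamma^h_t$, so that $\tr\Gamma_t^h\varrho$ is a martingale.

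\begin{lemma}\label{lem:res}
Let $\varrho_0=\one/r$.
\begin{enumerate}
\item As $h\to0$, $\tr\Gamma^h_1\varrho_0=1+O(|h|^2)$ in $L^2$, and $\|R_h-R_0\|_1=O(|h|^2)$.
\item The squared Hellinger distance between $R_h$ and the product of Wiener measure with $\Pi_h$ is $O(|h|^3)$.
\item $\tr\Gamma_1^h\varrho_0=1$ almost surely if and only if $D(h)=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $d\tr\Gamma_t^h\varrho_0=\sum_a\tr(H_a\Gamma^h_t\varrho_0)\,dW^a_t$, where $H_a=O(|h|)$ is traceless and $\Gamma_t^h=\Id+O(|h|)$ in $L^2$. This gives the $L^2$ estimate.

On configurations with $k$ jumps, the density of $R_h$ with respect to Wiener measure times $(dt\,\nu)^{\otimes k}$ is $e^{-\lambda(h)}\tr(\Gamma\cB_h^{(k)}\Gamma\cdots\cB_h^{(1)}\Gamma\varrho_0)$, where each $\Gamma$ is the flow between two jumps. The density of the product law is $e^{-\lambda(h)}\prod_l\tau(\cB_h^{(l)}\one)$. The contribution to the squared Hellinger distance is $O(|h|^4)$ for $k=0$. For $k=1$ the densities are $O(|h|^2)$ and differ by $O(|h|^3)$ in $L^1$, and the sectors $k\ge2$ have mass $O(|h|^4)$. This proves points 1 and 2.

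If $D(h)=0$, all traceless $H_a$ vanish and the martingale is constant. Conversely, if it is constant then $\tr(H_a\Gamma_t^h\varrho_0)\equiv0$. The coefficient of $dW^a$ in this process at $t=0$ is $\tau(H_a^2)$, so $D(h)=0$.
\end{proof}

\section{The Memory of a Quantum Markov Chain}\label{sec:memory}

In this section $\theta=0$. We show that a long product $T_w$ nearly factorizes through an algebra $\cA$ on which the outcomes act reversibly. For perfect measurements this corresponds to the description of dark subspaces in \cite{BPS24}. The use of exterior powers and of equicontinuity in the proof comes from \cite{BFPP19,BPS24}.

\begin{prop}\label{prop:struct}
There exist $\cA$ and $G$ as in Definition \ref{def:mem}, a compact set $\cF$ of channels $J:\cA\to M_d$ (called frames), a probability measure $\chi$ on $\cF$, and a compactly supported probability measure $\mu$ on completely positive maps $Z:M_d\to\cA$, with the following properties.
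\begin{enumerate}
\item $T_wJ=p_w(J)J_w$ with $p_w(J)\ge0$ and $J_w\in\cF$. The Markov chain moving from $J$ to $J_i$ with probability $p_i(J)$ has $\chi$ as its unique invariant law. Both $\cF$ and $\chi$ are invariant under $J\mapsto Jg$, $g\in G$, and $\int J(\varrho)\chi(dJ)=\tr(\varrho)\sigma$.
\item For $Z\in\operatorname{supp}\mu$ and $J\in\cF$ we have $ZJ=cg$ with $c\ge0$ and $g\in G$. Moreover $\int\tr Z(\rho)\,\mu(dZ)=\tr\rho$, and $\sum_i\int\varphi(ZT_i)\mu(dZ)=\int\varphi(Z)\mu(dZ)$ for all continuous homogeneous $\varphi$.
\item For each frame there is a channel $J^-:M_d\to\cA$ with $J^-J=\Id$, and there are numbers $s(w)\ge0$ such that
\begin{equation}\label{eq:approx}
p_w(J)\,\|T_w-J_wJ_w^-T_w\|\le CP(w)s(w),\qquad\sum_{|w|=n}s(w)\le C\beta^{2n}.
\end{equation}
\end{enumerate}
\end{prop}

\begin{proof} There are three steps.

\vspace{2mm}\noindent\textbf{1. The algebra and the group.}

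\noindent Let $\cS$ be the closure of $\{cT_w:c\ge0\}$, a semigroup of completely positive maps. By (H) there is $N$ such that $\sum_{|w|\le N}T_w(\rho)>0$ for all nonzero $\rho\ge0$. Hence, for any nonzero completely positive maps $B,B'$, some word satisfies $BT_wB'\ne0$.

Let $B\in\cS$ be nonzero and of minimal rank $k_0$. Choose $w$ with $BT_wB\ne0$ and put $B'=BT_w$. Then $B'B$ has rank $k_0$, so $B'$ is bijective on its range. Consider the elements of $\cS$ which vanish on $\ker B'$ and take values in $\operatorname{ran}B'$. They form a closed cone, and by minimality its nonzero elements are invertible on $\operatorname{ran}B'$. Those with determinant of modulus one form a compact semigroup of invertible maps, hence a group $G_0$. Its unit $E_0$ is a completely positive idempotent, and $E_0\cS E_0=\rr_+G_0$.

The Haar average $b=\int_{G_0}\gamma(\one)\,d\gamma$ is fixed by $G_0$, and all matrices in the range of $E_0$ live on the support of $b$. On that support, $x\mapsto b^{-1/2}E_0(b^{1/2}xb^{1/2})b^{-1/2}$ is a unital completely positive idempotent. By the Choi--Effros theorem \cite{CE77}, its range is unitally completely order isomorphic to a $C^*$-algebra $\cA$. We obtain completely positive maps $J_*:\cA\to M_d$ and $Z_*:M_d\to\cA$ with
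\[
J_*Z_*=E_0,\qquad Z_*J_*=\Id,\qquad J_*(\one)=b.
\]
The elements of $G=Z_*G_0J_*$ and their inverses are unital and completely positive, so they are automorphisms. In particular they preserve the trace. We have $Z_*\cS J_*=\rr_+G$. If $x\ne0$ is a $G$-invariant projection, then $\sum_{|w|\le N}Z_*T_wJ_*(x)$ is both invertible and a multiple of $x$. Hence $x=\one$, and $G$ fixes only the scalars.

\bigskip\noindent\textbf{2. The two invariant measures.}

\noindent The set of $Z$ in the closure of $Z_*\cS$ with $\tr Z(\sigma)=1$ is compact. On it, the chain moving from $Z$ to $ZT_i/\tr ZT_i(\sigma)$ with probability $\tr ZT_i(\sigma)$ is Feller. Let $\mu$ be an invariant law. The functional $\rho\mapsto\int\tr Z(\rho)\,d\mu$ is $\Phi^*$-invariant and equals $1$ at $\sigma$, so it is the trace.

Let $\cF=\{J\in\cS J_*:\tr J(\one)=r\}$, so that point 2 holds. This set is compact, since $S_kJ_*\to J$ implies $S_kE_0\to JZ_*\in\cS$ and $J=(JZ_*)J_*$. Writing $ZJ=cg$, we get $\tr J(\varrho)=\tr(\varrho)\int c\,d\mu$. Thus $\int c\,d\mu=1$ and $J$ is a channel. The channel $J^-=\int g^{-1}Z\,\mu(dZ)$, with $g=\Id$ where $c=0$, is a left inverse of $J$. Clearly $T_wJ\in\rr_+\cF$ and $\cF g=\cF$.

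For every frame $J$ some $E_0T_wJ$ is a nonzero multiple of an element of $J_*G$, so $\cS J=\cS J_*$. Hence the chain on $\cF$ has no nonempty proper closed invariant set. If $\varphi$ is Lipschitz and homogeneous, then by \eqref{eq:norm} the functions $J\mapsto\sum_{|w|=n}\varphi(T_wJ)$ are uniformly Lipschitz. A subsequence of their Ces\`aro means converges uniformly to a continuous harmonic function. Its set of maxima is closed and invariant, so it is constant, and every invariant law gives $\varphi$ this constant as its mean. The invariant law $\chi$ is therefore unique. It is $G$-invariant because the chain commutes with $J\mapsto Jg$. Finally, $\int J(\varrho)\,d\chi$ is fixed by $\Phi^*$, so it equals $\tr(\varrho)\sigma$.

\bigskip\noindent\textbf{3. Exponential approach to the frames.}

\noindent Let $s(w)$ be the $(k_0+1)$-th singular value of $T_w$, or zero if $k_0=d^2$. Given $\delta>0$, since $E_0\in\cS$ there is a nonempty word $v$ with $P(v)>0$ and $s(v)\le\delta P(v)$. Let $N_v(w)$ count the occurrences of $v$ in $w$. From $s(uvu')\le\|T_u\|s(v)\|T_{u'}\|$ and \eqref{eq:norm} we get
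\[
\sum_{|w|=n}N_v(w)s(w)\le Cn\delta P(v),
\]
with $C$ independent of $v$. The stationary record is ergodic \cite{KM03}, so the words with $N_v(w)<nP(v)/2$ have vanishing probability. Since $s(w)\le CP(w)$, it follows that $\limsup_n\sum_{|w|=n}s(w)\le C\delta$, and the sum tends to zero.

The sequence $a_n=\sum_{|w|=n}\|\wedge^{k_0+1}T_w\|^{1/(k_0+1)}$ is submultiplicative. By H\"older's inequality,
\[
\sum_{|w|=n}s(w)\le a_n\le C\Big(\sum_{|w|=n}s(w)\Big)^{1/(k_0+1)} .
\]
Thus $a_n\to0$, and the convergence is exponential.

Suppose $p_w(J)>0$. Let $O$ be the orthogonal projection onto the first $k_0$ left singular vectors of $T_w$, and $O'$ the one onto $\operatorname{ran}J_w$. We have $\|(1-O)J_w\|\le Cs(w)/p_w(J)$, and $J_w$ has a bounded left inverse. As $O$ and $O'$ have equal ranks,
\[
\|(1-O')O\|=\|(1-O)O'\|\le Cs(w)/p_w(J).
\]
Since $1-J_wJ_w^-$ vanishes on the range of $O'$, we get $\|T_w-J_wJ_w^-T_w\|\le Cs(w)(1+\|T_w\|/p_w(J))$. Together with $p_w(J)\le CP(w)$ this proves \eqref{eq:approx}.
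\end{proof}

\section{Local Limit of the Measurement Record}\label{sec:limit}

\begin{theo}\label{theo:limit}
Assume (H). There is a monitored memory, with $\cA$ and $G$ given by Proposition \ref{prop:struct}, such that $(\PP_{n,h})$ converges to $(Q_h)$ in Le Cam distance on every compact set of $h$. Its initial state $\varrho_0$ has the law of $Z(\rho_0)/\tr Z(\rho_0)$ under $\tr Z(\rho_0)\,\mu(dZ)$. For a stationary chain, $\varrho_0=\one/r$.
\end{theo}

The strategy is to run the unnormalized filters for finitely many values $h_1,\dots,h_m$ along the same record. For a tuple $\rho=(\rho_1,\dots,\rho_m)$ of positive semidefinite matrices put $|\rho|=\sum_j\tr\rho_j$. Let $\cC$ be the space of continuous homogeneous functions of such tuples, with norm $\|F\|=\sup_{|\rho|=1}|F(\rho)|$. The operator
\[
\sP_\eps F(\rho)=\sum_iF(T_{i,\eps h_1}\rho_1,\dots,T_{i,\eps h_m}\rho_m)
\]
is a positive contraction on $\cC$. Let $\cC_G$ be the analogous space of $G$-invariant functions of tuples in $\cA$. Maps act componentwise on tuples, and objects depending on $h$ act with $h=h_j$ on the $j$-th component. For $\phi\in\cC_G$ define
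\[
\sS_t\phi(\varrho)=\EE\,\phi(\Lambda_t\varrho),\qquad\widehat\phi(\rho)=\int\phi(Z\rho)\,\mu(dZ).
\]
Proposition \ref{prop:struct} gives $\sP_0\widehat\phi=\widehat\phi$ and $\widehat\phi\circ J=\phi$ for every frame $J$.

\begin{prop}\label{prop:op}
There is a monitored memory, independent of $h_1,\dots,h_m$, with the following property. Suppose that $F\in\cC$ and $\phi\in\cC_G$ satisfy $F\circ J=\phi$ for all frames $J$. If $\eps\to0$ and $n\eps^2\to t>0$, then $\|\sP_\eps^nF-\widehat{\sS_t\phi}\|\to0$.
\end{prop}

\begin{proof}[Proof of Theorem \ref{theo:limit}]
Apply the proposition with $\eps=n^{-1/2}$ to functions of $(\tr\rho_1,\dots,\tr\rho_m)$, and evaluate at the tuple of initial states. By (E1) this gives convergence on finite parameter sets. On a compact set, Lemma \ref{lem:overlap} gives $\|\PP_{n,h}-\PP_{n,h'}\|_1\le C|h-h'|^{1/2}+o(1)$ uniformly, and $Q$ inherits this bound. Kernels for a fine finite net therefore work on the whole set. Finally, $Z(\sigma)=\int ZJ(\one/r)\,\chi(dJ)$ is a multiple of $\one$.
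\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:op}]
We split the proof in five steps. The main difficulty is that $\widehat\phi$ need not be twice differentiable, even for smooth $\phi$. This lack of smoothness is what produces the jumps.

\vspace{2mm}\noindent\textbf{1. Reduction to the frames.}

\noindent For $X\in(\cc^d\otimes\kk)^m$ let $[X]_j=\tr_\kk|X_j\rangle\langle X_j|$. For $K\in(\cc^r\otimes\kk)^m$ let $[K]_j=E_\cA\tr_\kk|K_j\rangle\langle K_j|$. In both cases $\Lip(F)$ denotes the least constant such that, for all $\kk$,
\[
|F([X])-F([X'])|\le\Lip(F)\,\|X-X'\|\,(\|X\|+\|X'\|).
\]
Functions with finite $\Lip$ are dense, and $\|F\|\le\Lip(F)$. By the Cauchy--Schwarz inequality, neither $\sP_\eps$ nor $\phi\mapsto\widehat\phi$ increases $\Lip$, and
\begin{equation}\label{eq:onestep}
\|(\sP_\eps-\sP_0)F\|\le C\eps\Lip(F).
\end{equation}
We claim that
\begin{equation}\label{eq:smooth}
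\|\sP_0^\ell F\|\le C\int\|F\circ J\|\,\chi(dJ)+C\beta^\ell\Lip(F).
\end{equation}
Indeed, for $|\rho|=1$ and $p_w(J)>0$, equations \eqref{eq:uhl} and \eqref{eq:approx} give
\[
|F(T_w\rho)|\le CP(w)\Big(\|F\circ J_w\|+\Lip(F)\sqrt{s(w)/p_w(J)}\Big).
\]
Integrate against the probability measure $p_w(J)\chi(dJ)/P(w)$ and sum over $|w|=\ell$. The invariance of $\chi$ and the Cauchy--Schwarz inequality yield \eqref{eq:smooth}.

\bigskip\noindent\textbf{2. The effect of one perturbed step.}

\noindent Call $\phi\in\cC_G$ smooth if it is the restriction of a $G$-invariant homogeneous function which is $C^\infty$ on the nonzero selfadjoint tuples. Fix such a $\phi$, on which constants may now depend, and let $f(K)=\phi([K])$. We take gradients with respect to the real part of the inner product. For $k\le3$ the $k$-th derivative of $f$ is $O(\|K\|^{2-k})$, uniformly in $\kk$. Thus $\nabla f$ is Lipschitz, the Hessian $\sH$ is bounded, and
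\begin{equation}\label{eq:taylor}
\|x\|\,\|\nabla f(x+y+z)-\nabla f(x+y)-\sH(x)z\|\le C\|z\|(\|y\|+\|z\|),\qquad x\ne0.
\end{equation}
To see this, use the third derivative if $\|y\|+\|z\|\le\|x\|/2$, and the bound on $\sH$ otherwise.

Let $\bJ$ be any dilation of $JE_\cA$, and let $\bZ$ be a measurable choice of dilation of $Z$, so that $\int\bZ^*\bZ\,d\mu=\one$. Then $a=\bZ\bV_w\bJ$ dilates $cgE_\cA$ for some $c\ge0$ and $g\in G$, which means that $a^*xa=c\,g^{-1}(x)$ for $x\in\cA$. Expanding $(xa-ag^{-1}(x))^*(xa-ag^{-1}(x))$ gives zero, hence
\begin{equation}\label{eq:mult}
xa=a\,g^{-1}(x),\qquad x\in\cA.
\end{equation}
Now $\nabla f(K)_j=2\phi_j([K])K_j$, where the partial gradients $\phi_j\in\cA$ satisfy $\phi_j(cg\varrho)=g\phi_j(\varrho)$ for $c>0$. This and \eqref{eq:mult} give the first identity in
\begin{equation}\label{eq:inter}
\nabla f(aK)=a\nabla f(K),\qquad a^*\sH(aK)=\sH(K)a^*\quad(aK\ne0).
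\end{equation}
The second follows by differentiating the first and taking adjoints.

Put $\psi=\sP_\eps\widehat\phi-\widehat\phi$, and regard it as a function of the purification $X$.

\begin{lemma}\label{lem:grad}
For all $X,K,Y$ and all frames,
\[
\|\nabla\psi(X)\|\le C\eps\|X\|,\qquad\|\bJ^*\nabla\psi(\bJ K+Y)\|\le C\eps\,(\eps\|K\|+\|Y\|).
\]
\end{lemma}
\begin{proof}
Let $\bW_w$ act as $\bV_w(\eps h_j)$ on the $j$-th component, and let $\bD_i=\bW_i-\bV_i$. Then $\bD_i=O(\eps)$, and $\sum_i\bV_i^*\bD_i=O(\eps^2)$ by \eqref{eq:gauge}. Since $\psi=(\sP_\eps-\sP_0)\widehat\phi$,
\[
\nabla\psi(X)=\sum_i\int\Big\{(\bZ\bD_i)^*\nabla f(\bZ\bW_iX)+(\bZ\bV_i)^*\big[\nabla f(\bZ\bW_iX)-\nabla f(\bZ\bV_iX)\big]\Big\}\,d\mu ,
\]
which gives the first bound. For the second we may assume $K\ne0$. With $X=\bJ K+Y$, put $a=\bZ\bV_i\bJ$, $b=\bZ\bD_i\bJ$ and $y=\bZ\bV_iY$. Then
\[
\bZ\bV_iX=aK+y,\qquad\bZ\bW_iX=aK+y+bK+O(\eps\|Y\|).
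\]
Multiply the integrand by $\bJ^*$, and work up to errors $O(\eps(\eps\|K\|+\|Y\|))$. The first term becomes $b^*\nabla f(aK)=b^*a\nabla f(K)$. The second vanishes if $a=0$. Otherwise $\|aK\|=\|a\|\|K\|$, so \eqref{eq:taylor} and \eqref{eq:inter} turn it into $\sH(K)a^*bK$. We conclude because $\sum_i\int a^*b\,d\mu=\bJ^*\sum_i\bV_i^*\bD_i\bJ=O(\eps^2)$.
\end{proof}

\bigskip\noindent\textbf{3. Decay of the Lipschitz constant.}

\noindent Consider operators $U_w=\bJ_wB_w+Y_w$, where the $\bJ_w$ are dilations of frames, $\sum_w\|B_w\|^2\le C$ and $y^2=\sum_w\|Y_w\|^2\le C$. The gradient of $X\mapsto\sum_w\psi(U_wX)$ is $\sum_w(B_w^*\bJ_w^*+Y_w^*)\nabla\psi(U_wX)$. By Lemma \ref{lem:grad} its norm is at most
\begin{equation}\label{eq:general}
C\eps\|X\|\sum_w\big(\eps\|B_w\|^2+\|B_w\|\|Y_w\|+\|Y_w\|^2\big)\le C\eps(\eps+y)\|X\|.
\end{equation}
We apply this twice to words of length $N\le1/\eps$, noting that $\sum_w\|\bW_w-\bV_w\|^2\le C\eps^2N^2$.

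First take $U_w=\bW_w\bJ$. Since $\bV_w\bJ$ is $\sqrt{p_w(J)}$ times a dilation of a frame,
\begin{equation}\label{eq:lipframe}
\Lip\big((\sP_\eps^N\psi)\circ J\big)\le C\eps^2(N+1),\qquad J\in\cF .
\end{equation}
Next, for each $w$ with $T_w\ne0$ choose $J$ with $p_w(J)\ge P(w)$. Then $\|T_w-J_wJ_w^-T_w\|\le Cs(w)$. Let $B_w$ be a dilation of $J_w^-T_w$ with a large enough auxiliary space, so that $\|B_w\|^2\le CP(w)$. Applying \eqref{eq:uhl} to the Choi matrices, we find an isometry $u_w$ of the auxiliary spaces with $\|u_w\bV_w-\bJ_wB_w\|^2\le Cs(w)$. If $T_w=0$ we take $B_w=0$. With $U_w=u_w\bW_w$, the bound \eqref{eq:general} gives
\begin{equation}\label{eq:lipall}
\Lip(\sP_\eps^N\psi)\le C\eps\big(\beta^N+\eps(N+1)\big).
\end{equation}
Telescoping and using \eqref{eq:onestep}, we obtain for $N\le k\le1/\eps$
\begin{equation}\label{eq:tele}
\|\sP_\eps^k\psi-\sP_0^{k-N}\sP_\eps^N\psi\|\le C\eps^2(\beta^N+\eps k^2).
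\end{equation}
In words, at order $\eps^2$ only perturbations at nearby times interact.

\bigskip\noindent\textbf{4. The generator.}

\noindent Fix $N$, a frame $J$ and $\varrho=[K]\ne0$. For $|w|=N$ let $a=\bZ\bV_w\bJ$ and $b=\bZ\dot\bV_w\bJ$. Let $\cB\in\cQ$ be the family $\varrho\mapsto Z\big(\tr_\kk\dot\bV_wJ(\varrho)\dot\bV_w^*\big)$, so that $[bK]=\cB\varrho$. We have
\[
\sP_\eps^N\widehat\phi(J\varrho)-\phi(\varrho)=\sum_w\int\big[f(aK+z)-f(aK)\big]\,d\mu,\qquad z=\bZ(\bW_w-\bV_w)\bJ K=\eps bK+o(\eps).
\]
By \eqref{eq:inter}, the part linear in $z$ equals $\operatorname{Re}\langle\nabla f(K),\bJ^*(\sum_w\bV_w^*\bW_w-\one)\bJ K\rangle$. By \eqref{eq:gauge},
\[
\sum_w\bV_w^*\bW_w-\one=\eps^2\sum_{k<N}\Phi^k(x_0)+o(\eps^2),\qquad x_0+x_0^*=-\dot\bV^*\dot\bV .
\]
Also $\int\bJ^*x\bJ\,d\chi=\tr(\sigma x)\one$. After division by $\eps^2$ and averaging over $J$, the linear part therefore tends to $-N\phi'(\varrho)[q\varrho]$, where $q(h)=\tr\sigma\dot\bV^*\dot\bV$.

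The remainder is bounded by $C\|z\|^2$, so dominated convergence applies. If $a=0$, the remainder divided by $\eps^2$ tends to $f(bK)=\phi(\cB\varrho)$. If $a=\sqrt c\,u$ with $c>0$, it tends to the coefficient of $t^2$ in $f(uK+tbK)$, because $\sH$ is scale invariant. In this case put $A=u^*b$, which belongs to $\cA$ because it has the form $\bJ^*x\bJ$ with $x\in M_d$. Decomposing $b=uA+(\one-uu^*)b$ and using \eqref{eq:mult}, we find
\[
g^{-1}[uK+tbK]=\varrho+t(A\varrho+\varrho A^*)+t^2(A\varrho A^*+\cH\varrho),
\]
where $\cH\varrho=g^{-1}[(\one-uu^*)bK]$ defines an element of $\cQ$.

Hence $\eps^{-2}(\sP_\eps^N\widehat\phi(J\varrho)-\phi(\varrho))$ converges boundedly for each $J$. Call $\cL_N\phi(\varrho)$ the $\chi$-average of the limit. We have shown that $\cL_N/N$ has the form
\begin{equation}\label{eq:gen}
\begin{split}
\cL\phi(\varrho)={}&\phi'(\varrho)\Big[\sum_aA_a\varrho A_a^*+\cH\varrho-q\varrho\Big]+\frac12\sum_a\phi''(\varrho)\big[(A_a\varrho+\varrho A_a^*)^{\otimes2}\big]\\
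&+\int\phi(\cB\varrho)\,\nu(d\cB).
\end{split}
\end{equation}
Here the covariance of the $A_a$ and the map $\cH$ are the integrals of $A\otimes_\rr A$ and $\cH$ over $\{c>0\}$ with respect to $N^{-1}\sum_w\mu(dZ)\chi(dJ)$. The measure $\nu$ is the image of the same measure on $\{c=0\}$, weighted by $|\cB|$, under $\cB\mapsto\cB/|\cB|$.

These data do not depend on $\phi$ or on $h_1,\dots,h_m$. They satisfy \eqref{eq:q}, because $\sum_w\iint b^*b\,d\mu\,d\chi=Nq\one$. Replacing $J$ by $J\gamma$, $\gamma\in G$, replaces $A,\cH,\cB$ by $\gamma^{-1}A$, $\gamma^{-1}\cH\gamma$, $\cB\gamma$. Thus they define a monitored memory. By \eqref{eq:q} they stay in a compact set. We fix a limit point as $N\to\infty$, and from now on $\cL$ denotes its operator \eqref{eq:gen}.

Let $\phi_N=(\cL_{N+1}-\cL_N)\phi$, that is,
\begin{equation}\label{eq:phiN}
\phi_N(\varrho)=\int\lim_{\eps\to0}\eps^{-2}\sP_\eps^N\psi(J\varrho)\,\chi(dJ).
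\end{equation}
This function is $G$-invariant, and it has finite $\Lip$ by \eqref{eq:lipframe}. By \eqref{eq:tele} and the invariance of $\chi$, $\|\phi_k-\phi_N\|\le C\beta^N$ for $k\ge N$. So $\phi_N$ converges, and its limit is that of its Ces\`aro means $\cL_N\phi/N$:
\begin{equation}\label{eq:genconv}
\|\phi_N-\cL\phi\|\le C\beta^N .
\end{equation}

\bigskip\noindent\textbf{5. Averaging and conclusion.}

\noindent Let $\ell=\lceil\log^2\eps\rceil$. For fixed $N$ put
\[
F_\eps=\frac1{\ell\eps^2}\sum_{k<\ell}\sP_0^k\sP_\eps^N\psi-\widehat{\phi_N}.
\]
For each $\varrho$ we have $F_\eps(J\varrho)\to0$ in $L^1(\chi)$. This follows from the bounded convergence in \eqref{eq:phiN} and the mean ergodic theorem for the chain on $\cF$. By \eqref{eq:lipframe} and \eqref{eq:uhl}, the functions $F_\eps\circ J$ are equicontinuous on $\{|\varrho|=1\}$, so $\int\|F_\eps\circ J\|\,d\chi\to0$. Also $\Lip(F_\eps)=O(1/\eps)$. Therefore \eqref{eq:smooth} gives $\|\sP_0^{2\ell-N}F_\eps\|\to0$. Combining this with \eqref{eq:tele} and \eqref{eq:genconv}, and letting $N\to\infty$, we obtain
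\begin{equation}\label{eq:kurtz}
\frac{\sP_\eps^\ell-\Id}{\ell\eps^2}\,\sP_\eps^{2\ell}\widehat\phi=\frac1{\ell\eps^2}\sum_{k=2\ell}^{3\ell-1}\sP_\eps^k\psi\longrightarrow\widehat{\cL\phi},\qquad\sP_\eps^{2\ell}\widehat\phi\longrightarrow\widehat\phi .
\end{equation}

By It\^o's formula, \eqref{eq:gen} is the generator of the contraction semigroup $\sS_t$ on smooth functions. These functions form a core. Indeed, they are dense, and they are preserved by the semigroup without the jump term, since the flow of a linear diffusion and its inverse have all moments. The jump term is a bounded operator on $\cC_G$.

The approximation theorem \cite[Theorem 1.6.5]{EK86} states that powers of contractions converge to a strongly continuous contraction semigroup, provided that each element of a core has approximants on which the discrete generators converge. This is the content of \eqref{eq:kurtz}. Hence $\sP_\eps^{\ell k}\widehat\phi\to\widehat{\sS_t\phi}$ for every $\phi\in\cC_G$ whenever $\ell k\eps^2\to t$.

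Finally let $F\circ J=\phi$ for all $J$, and write $n=\ell k+\ell'$ with $\ell\le\ell'<2\ell$. By \eqref{eq:onestep} and density, $(\sP_\eps^{\ell'}-\sP_0^{\ell'})F\to0$. By \eqref{eq:smooth} and density, $\sP_0^{\ell'}(F-\widehat\phi)\to0$. So $\sP_\eps^{\ell'}F\to\widehat\phi$, which ends the proof.
\end{proof}

\section{Information Carried by Time Averages}\label{sec:averages}

\subsection{Fixed Windows}

For $f:I^L\to\rr$ let $\pi_\theta(f)$ be the stationary mean. Let $v(f)$ be the asymptotic variance at $\theta=0$ of
\[
S_n(f)=\frac1{\sqrt n}\sum_{k=1}^{n-L+1}\big(f(X_k,\dots,X_{k+L-1})-\pi_0(f)\big).
\]
The Fisher information of the record is $\cI_n(h)=\sum_{|w|=n,\,P(w)>0}(\partial_h\PP^n(w))^2/P(w)$.

\begin{theo}\label{theo:fixed}
For a primitive stationary chain and every $h$, with the convention $0/0=0$,
\[
\cI(h)=\lim_{n\to\infty}\frac{\cI_n(h)}n=\sup_{L\ge1}\ \sup_{f:I^L\to\rr}\frac{(\partial_h\pi(f))^2}{v(f)} .
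\]
\end{theo}

\begin{proof} Call the supremum $\cI_*$. We prove three inequalities.

\vspace{2mm}\noindent\textbf{1. $\cI_*\le\cI(h)$.}

\noindent Under $\PP_{n,th}$, the statistic $S_n(f)$ converges in law to $N(t\,\partial_h\pi(f),v(f))$. This is the usual perturbation argument (cf.\ \cite{Gu11,GK15}), which we recall. Append the last $L-1$ outcomes to the system and tilt the transition operator by $e^{{\rm i}uf}$. At $(\theta,u)=0$ it has the simple dominant eigenvalue $1$. Nearby, the logarithm of this eigenvalue is ${\rm i}u\pi_\theta(f)-u^2v_\theta(f)/2+O(|u|^3)$, with $v_\theta$ continuous. Taking $\theta$ and $u$ of order $n^{-1/2}$ gives the claim.

By Theorem \ref{theo:limit}, \eqref{eq:factor} and Lemma \ref{lem:res},
\[
\|N(t\,\partial_h\pi(f),v(f))-N(0,v(f))\|_1\le\|\sN_{th}-\sN_0\|_1+O(t^2).
\]
Comparing first order terms in $t$ gives $(\partial_h\pi(f))^2\le v(f)\cI(h)$.

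\bigskip\noindent\textbf{2. $\cI(h)\le\liminf_n\cI_n(h)/n$.}

\noindent Let $\xi_n=n^{-1/2}\partial_h\PP^n/\PP_0^n$, and let $z_{n,t}$ be the likelihood ratio of $\PP_{n,th}$ to $\PP_{n,0}$. Lemma \ref{lem:overlap} gives $\EE_0|z_{n,t}-1-t\xi_n|\le Ct^2$ uniformly in $n$. By Theorem \ref{theo:limit}, $z_{n,t}$ converges in law to the likelihood ratio of $Q_{th}$ to $Q_0$. By Lemma \ref{lem:res}, the latter is $1+t\xi+O(t^2)$ in $L^1$, with $\xi\sim N(0,\cI(h))$. Letting $t\to0$ shows that $\xi_n$ converges in law to $\xi$. Since $\EE_0\xi_n^2=\cI_n(h)/n$, Fatou's lemma concludes.

\bigskip\noindent\textbf{3. $\limsup_n\cI_n(h)/n\le\cI_*$.}

\noindent Let $f$ be the score of a window of length $L$, so that $\pi_0(f)=0$ and $\partial_h\pi(f)=\pi_0(f^2)=\cI_L(h)$. For two windows separated by $k$ outcomes, the covariance is $\sum_{w,w'}f(w)f(w')\tr T_{w'}\Phi^{*k}T_w(\sigma)$. By primitivity and \eqref{eq:norm}, its modulus is at most $C\beta^k\pi_0(f^2)$. Splitting the time average into residue classes modulo $L+\ell$, we get
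\[
v(f)\le(L+\ell)(1+C\beta^\ell)\,\cI_L(h).
\]
Hence $\cI_L(h)\le(L+\ell)(1+C\beta^\ell)\cI_*$. Let $L\to\infty$ and then $\ell\to\infty$.
\end{proof}

\subsection{Growing Windows}

One may hope to recover the factor $R_h$ by using longer windows, other normalizations or time-dependent functions. An \emph{additive statistic with window $L$} is any function of the form
\[
S=\sum_{k=1}^{n-L+1}f_k(X_k,\dots,X_{k+L-1}),\qquad f_k:I^L\to\rr .
\]
The next theorem shows that sublinear windows recover the jumps and nothing else. No bound on the $f_k$ is required.

\begin{theo}\label{theo:window}
Consider a primitive stationary chain.
\begin{enumerate}
\item Let $S_n$ be additive statistics with windows $L_n=o(n)$, tight under $\PP_{n,0}$. Suppose that $S_n$ converges in law in $[-\infty,\infty]$ under $\PP_{n,h}$ for each $h$ in a finite set. Then the limit laws are those of a randomized statistic in the experiment $(\sN_h\otimes\Pi_h)$.
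\item For every $h$ there are such statistics whose limit laws under $0$ and $h$ form an experiment equivalent to $(\sN_0\otimes\Pi_0,\ \sN_h\otimes\Pi_h)$.
\item This pair is equivalent to the limit $(Q_0,Q_h)$ of the full record if and only if $D(h)=0$.
\end{enumerate}
\end{theo}

\begin{proof} The idea is that deleting a few outcomes destroys the memory, but hardly changes an additive statistic.

\vspace{2mm}\noindent\textbf{1. Cutting the record.}

\noindent Fix integers $N,\ell$ and points $x_k\in((k-1)/N,k/N)$, $k=1,\dots,N$. They cut $[0,1]$ into pieces of lengths $t_k\le2/N$. Delete the $\ell$ outcomes that follow each time $\lfloor nx_k\rfloor$. By primitivity, the remaining blocks are within $CN\beta^\ell+o(1)$ in total variation of independent stationary blocks, under each $\PP_{n,h}$.

By Theorem \ref{theo:limit} and Lemma \ref{lem:overlap}, the experiment of the independent blocks converges to $\bigotimes_kQ_{\sqrt{t_k}h}$. By Lemma \ref{lem:res}, replacing each factor $R_{\sqrt{t_k}h}$ by Wiener measure times $\Pi_{\sqrt{t_k}h}$ costs $O(\sum_kt_k^{3/2})=O(N^{-1/2})$ in squared Hellinger distance. The resulting experiment is equivalent to $(\sN_h\otimes\Pi_h)$. The Le Cam distance from the cut record to the latter is thus at most
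\begin{equation}\label{eq:cut}
C(N\beta^\ell+N^{-1/4})+o(1).
\end{equation}

\bigskip\noindent\textbf{2. Choosing the cuts.}

\noindent Given a gap of length $\ell$, we refill it with a sample from its conditional law at $\theta=0$ given the $b$ outcomes on each side. At $\theta=0$ this operation changes the law of the two-sided stationary record by at most $\eta_b$ in total variation. Here $\eta_b$ does not depend on the position, and $\eta_b\to0$ as $b\to\infty$ by martingale convergence.

Fix $\eta>0$ and $K$ candidate points in one interval $((k-1)/N,k/N)$. Draw one refill for each candidate, independently given $X$. For a set $U$ of candidates, let $X^U$ be the record with those gaps refilled. For large $n$ no window meets two gaps, so
\[
S_n(X^U)=S_n(X)+\sum_{x\in U}\delta_x,\qquad\delta_x=S_n(X^{\{x\}})-S_n(X).
\]
If $U$ is uniformly random, then $S_n(X^U)-S_n(X^{U^c})=\sum_x\pm\delta_x$ with independent signs. By the Paley--Zygmund inequality, the square of this sum is at least $\frac12\sum_x\delta_x^2$ with conditional probability at least $1/12$. Both $X^U$ and $X^{U^c}$ have laws within $K\eta_b$ of that of $X$. Hence, for every $y>0$,
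\[
\PP_{n,0}\Big(\sum_x\delta_x^2>8y^2\Big)\le24\big(\PP_{n,0}(|S_n|>y)+K\eta_b\big).
\]
By tightness choose $y$ with $24\,\PP_{n,0}(|S_n|>y)\le\eta$ for all $n$. Then choose $K\ge8y^2/\eta^3$, and finally $b$ with $24K\eta_b\le\eta$. Outside an event of probability $2\eta$, at most $\eta K$ of the $|\delta_x|$ exceed $\eta$. Some candidate therefore satisfies $\PP_{n,0}(|\delta_x|>\eta)\le3\eta$.

The variable $\delta_x$ depends only on $o(n)$ consecutive outcomes and on auxiliary randomness. By stationarity and Lemma \ref{lem:overlap}, the same bound holds under $\PP_{n,h}$ up to $o(1)$.

\bigskip\noindent\textbf{3. Conclusion.}

\noindent Take $\eta=N^{-2}$ and $\ell=N$, and select one good candidate in each of the $N$ intervals. The selection may depend on $n$, but it ranges over a finite set, so \eqref{eq:cut} still holds. Refilling these gaps gives a randomized function $S_n'$ of the cut record with
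\[
\PP_{n,h}(|S_n-S_n'|>1/N)\le3/N+o(1).
\]
Now let $N$ grow slowly enough with $n$. The cut records converge to $(\sN_h\otimes\Pi_h)$ and $S_n-S_n'\to0$ in probability, so (E2) proves point 1.

For point 2, use equally spaced cuts with $N$ growing slowly. Let $S_n$ be the sum over the blocks of their stationary log-likelihood ratios, with infinite values replaced by sufficiently large numbers of the same sign. This statistic is additive with window $o(n)$. By step 1 it converges in law, under both parameters, to the log-likelihood ratio of the limit pair. That ratio is sufficient, and it is finite under the parameter $0$.

For point 3, the likelihood ratio of $\Pi_h$ to $\Pi_0$ is $e^{-\lambda(h)}$ on the support of $\Pi_0$. That of $R_h$ to $R_0$ is $e^{-\lambda(h)}\tr\Gamma_1^h(\one/r)$. By Lemma \ref{lem:res} they agree if $D(h)=0$. Otherwise $\EE(\tr\Gamma_1^h(\one/r))^{1/2}<1$, so $(Q_0,Q_h)$ has a strictly smaller Hellinger affinity.
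\end{proof}

\section{Finite-time Bounds}\label{sec:finite}

The uniformity in Proposition \ref{prop:op} lets us leave the scale $n^{-1/2}$. Consider the Hellinger affinity
\[
\mathfrak a_n(\theta)=\sum_{|w|=n}\sqrt{\PP^n_0(w)\PP^n_\theta(w)}.
\]
The least sum of the two error probabilities in testing $0$ against $\theta$ lies between $\mathfrak a_n^2/2$ and $\mathfrak a_n$. A Gaussian model with information rate $\cI$ would give $\mathfrak a_n=e^{-n\cI(\theta)/8}$.

\begin{theo}\label{theo:finite}
Consider a stationary chain satisfying (H), and fix $h$. There is $\gamma(h)\ge0$, which vanishes if and only if $D(h)=0$, such that
\[
\kappa=\frac{\cI(h)}8+\frac{\lambda(h)}2+\gamma(h)
\]
has the following property. For every $\delta>0$ there are $C_\delta,\eps_\delta>0$ such that, for all $n\ge1$ and $0<\eps\le\eps_\delta$,
\[
C_\delta^{-1}e^{-n\eps^2(\kappa+\delta)}\le\mathfrak a_n(\eps h)\le C_\delta\,e^{-n\eps^2(\kappa-\delta)} .
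\]
\end{theo}

\begin{proof} We first study the limit model, and then iterate over blocks.

\vspace{2mm}\noindent\textbf{1. The exponent.}

\noindent The function $u_t(\varrho)=\EE(\tr\Gamma_t^h\varrho)^{1/2}$ is concave, subadditive and $G$-invariant. For any state $\varrho$, Carath\'eodory's theorem writes $\one/r$ as a convex combination of at most $r^2$ states $g\varrho$. With $\bar u_t=u_t(\one/r)$, this gives $\bar u_t/r\le u_t(\varrho)\le\bar u_t$. By independence of the increments, $\bar u_t\bar u_{t'}/r\le\bar u_{t+t'}\le\bar u_t\bar u_{t'}$. Thus $\gamma(h)=-\lim_tt^{-1}\log\bar u_t$ exists, and
\[
e^{-\gamma(h)t}\le\bar u_t\le re^{-\gamma(h)t}.
\]
If $D(h)=0$ then $\bar u_t=1$ for all $t$. Otherwise $\bar u_1<1$ by Lemma \ref{lem:res}, so $\gamma(h)>0$.

Take $(h_1,h_2)=(0,h)$, and let $F$ and $\phi$ both be the geometric mean of the two traces. Then $\mathfrak a_n(\eps h)=\sP_\eps^nF(\sigma,\sigma_{\eps h})$ and $\sP_\eps F\le F$. For states $\varrho_1,\varrho_2$,
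\begin{equation}\label{eq:aff}
\sS_t\phi(\varrho_1,\varrho_2)=e^{-t(\cI(h)/8+\lambda(h)/2)}u_t(\varrho_2)\in[r^{-1}e^{-\kappa t},\,re^{-\kappa t}].
\end{equation}
Let $c=\|\sigma^{-1}\|$, and fix $t$ with $e^{\delta t}\ge3cr$.

\bigskip\noindent\textbf{2. Upper bound.}

\noindent We may assume $\delta<\kappa$. Let $N=\lfloor t/\eps^2\rfloor$. Every state is at most $c\sigma$, so on pairs of states $\sP_\eps^NF\le c\,\sP_\eps^NF(\sigma,\sigma)$. By Proposition \ref{prop:op} and \eqref{eq:aff}, this is at most $e^{-(\kappa-\delta)t}$ for small $\eps$. Rescaling the two arguments separately gives $\sP_\eps^NF\le e^{-(\kappa-\delta)t}F$ everywhere, and iteration proves the upper bound.

\bigskip\noindent\textbf{3. Lower bound.}

\noindent Let $N=\lceil t/\eps^2\rceil$, and let $\mathcal K$ be the compact set of pairs of states of the form $(J\varrho_1,J\varrho_2)$. By \eqref{eq:aff} and continuity, $\widehat{\sS_t\phi}\ge e^{-\kappa t}/(2r)$ on a neighbourhood $\mathcal U$ of $\mathcal K$. Choose a continuous function $\zeta$ of pairs of states, with values in $[0,1]$, equal to $1$ on $\mathcal K$ and to $0$ outside $\mathcal U$. Put
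\[
F'(\rho_1,\rho_2)=F(\rho_1,\rho_2)\,\zeta(\rho_1/\tr\rho_1,\ \rho_2/\tr\rho_2).
\]
Then $F'\in\cC$, $0\le F'\le F$, and $F'\circ J=\phi$ for all frames. By Proposition \ref{prop:op}, for small $\eps$ we have $\sP_\eps^NF'\ge e^{-(\kappa+\delta)t}$ on $\mathcal U$ and also at $(\sigma,\sigma_{\eps h})$. Rescaling gives $\sP_\eps^NF'\ge e^{-(\kappa+\delta)t}F'$ everywhere. Therefore $\mathfrak a_{kN}(\eps h)\ge e^{-(\kappa+\delta)tk}$ for all $k\ge1$, and we conclude because $\mathfrak a_n$ decreases with $n$.
\end{proof}

\section{Applications and Examples}\label{sec:app}

\subsection{Generic Parameters}

Le Cam observed that local limits are shift invariant at almost every parameter \cite{LC86}. Combined with Lemma \ref{lem:res}, his argument shows that the factor $R$ is generically absent.

\begin{prop}\label{prop:ae}
Suppose that the Kraus operators are $C^2$, (H) holds and the chain is stationary throughout an open set of parameters. Then at Lebesgue-almost every point $\lambda\equiv D\equiv0$, and the local limit is the Gaussian shift $(\sN_h)$.
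\end{prop}
\begin{proof}
For $0<s<1$ let $a_n(\theta;h,h')=\sum_w\PP^n_{\theta+h/\sqrt n}(w)^{1-s}\,\PP^n_{\theta+h'/\sqrt n}(w)^s$. By Theorem \ref{theo:limit} these bounded functions of $\theta$ converge pointwise, hence locally in $L^1$. We have $a_n(\theta;h,h')=a_n(\theta+h/\sqrt n;0,h'-h)$, and translations are continuous in $L^1$. So for almost every $\theta$, the limits for $(h,h')$ and $(0,h'-h)$ agree for all rational $s,h,h'$.

These transforms are multiplicative and determine a pair of laws up to equivalence. Dividing by the Gaussian factor, we find that $(R_h,R_{h'})$ is equivalent to $(R_0,R_{h'-h})$. By Lemma \ref{lem:res}, $\|R_h-R_0\|_1\le N\|R_{h/N}-R_0\|_1=O(1/N)$ for every $N$. Hence $R_h=R_0$, so $\lambda(h)=D(h)=0$ for rational $h$, and then for all $h$.
\end{proof}

At such a point of a primitive chain, Theorem \ref{theo:fixed} says that the multi-time statistics of \cite{GGG23} come arbitrarily close to full efficiency. The exceptional set can nevertheless contain natural null hypotheses, as we now show.

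\subsection{A Completely Depolarizing Qubit}

Let $u_0=\one$ and let $u_1,u_2,u_3$ be the Pauli matrices. For $s\in\{0,1,2,3\}$, $a\in\{1,2,3\}$ and $y=\pm1$, consider the Kraus operators
\[
V_{(s,a,y)}(\theta)=\frac{u_s(\one+y\theta u_a)}{\sqrt{24(1+\theta^2)}} .
\]
They describe a weak spin measurement along a random axis, followed by a recorded Pauli error. For every $\theta$ the channel is completely depolarizing. The spectral gap and the pseudoresolvent norm in the bounds of \cite{GGG23} are thus both equal to one. At $\theta=0$ the outcomes are independent and uniform, and the stationary record has zero Fisher information for every $n$.

Here $\cA=M_2$, $G$ is the group of Pauli conjugations, and $\widehat\phi=\phi$. A Taylor expansion shows that $\eps^{-2}(\sP_\eps\phi-\phi)$ converges uniformly to \eqref{eq:gen} with $A_a(h)=hu_a/\sqrt3$, $\cH=0$ and $\nu=0$. By \eqref{eq:phiN} this is the limit generator, so
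\[
\cI=\lambda=0,\qquad D(h)=4h^2 .
\]
By Theorem \ref{theo:window}, an additive statistic with window $o(n)$, tight at $\theta=0$, cannot have different limit laws under $0$ and $h/\sqrt n$.

On the other hand, a pure state remains pure under $\Gamma^h_t$. Its trace is then an exponential martingale whose logarithm has quadratic variation $4h^2t/3$, so $\gamma(h)=h^2/6$. Theorem \ref{theo:finite} gives, for all $n$ and all small enough $\theta$,
\[
C_\delta^{-1}e^{-n\theta^2(1/6+\delta)}\le\mathfrak a_n(\theta)\le C_\delta\,e^{-n\theta^2(1/6-\delta)} .
\]
The full record therefore detects the measurement reliably as soon as $n\theta^2$ is large.

\subsection{Classical Hidden Markov Models}

A finite hidden Markov model, with probability $p_\theta(z',i|z)$ of moving from $z$ to $z'$ and emitting $i$, is an instrument with Kraus operators $\pm\sqrt{p_\theta(z',i|z)}\,|z'\rangle\langle z|$. Our results apply to irreducible (or, where required, primitive) hidden chains whenever these roots can be chosen $C^2$.

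For example, let the hidden state be a sign $z$. At each step we observe a uniform sign $s$ and an independent sign $y$ of mean $\theta z$. The new state is $sz$, except that it is flipped with probability $\theta^2$ without our knowledge. The hidden states are independent for every $\theta$. The same expansion as above gives $\cA=\cc^2$ and $A(h)=\frac h2\operatorname{diag}(1,-1)$, with $\cH_h$ equal to $h^2$ times the flip and $\nu=0$. In the limit one observes, in white noise, a telegraph signal of amplitude $h$ and switching rate $h^2$. Again $\cI=\lambda=0$, while $D(h)=h^2$. The loss is thus not specific to quantum systems or to perfect measurements.

\section{Conclusions and Outlook}\label{sec:concl}

We identified the local limit of the record of an arbitrary irreducible instrument in finite dimension. For primitive stationary chains we also determined which part of it is visible to time averages. Fixed windows, normalized as in the central limit theorem, capture the Fisher information rate. Sublinear windows can also capture the jumps. The diffusive measurement of the memory escapes every tight additive statistic with a sublinear window, although it contributes to the exponent of the Hellinger affinity at the same order.

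Several questions remain. The constants in Theorem \ref{theo:finite} are not explicit, unlike those of \cite{GGG23}. Our proof makes them depend on the rate in \eqref{eq:approx}, which we have not estimated. The coefficients of the limit are obtained from the convergent sequence in \eqref{eq:genconv}, and a finite algebraic test for $D(h)=0$ would be useful. Finally, we have not treated continuous time, infinitely many outcomes or adaptive measurements.

\end{document}
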